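# Faster Project Scheduling with Dense Time Lags and Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In project scheduling with start-time dependent costs, $n$ jobs must receive start times in $\{0,\dots,T\}$ that respect $m$ minimal and maximal time lags and have least total cost. Möhring, Schulz, Stork, and Uetz reduced this problem to a minimum cut in a digraph with $O(mT)$ arcs, and current flow algorithms find that cut in nearly linear time. For dense time lags this takes time of order $n^2T$, although the input has only $O(n^2+nT)$ entries. We show that the size of the digraph is not a barrier. For arbitrary time lags and polynomially bounded integer costs, a randomized algorithm finds an optimal schedule with high probability in
$$n^2T\,(nT)^{o(1)}\big/\min\{n,T\}^{1/1000}$$
arithmetic operations. This is a polynomial improvement when $m$ is close to $n^2$ and $n$ and $T$ are polynomially related. The algorithm follows the central path of a sampled barrier function. It represents most arcs by a small set of surrogate constraints, which are computed by fast matrix multiplication.

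## 1 Introduction

We study the problem of scheduling jobs subject to time lags when every job has a cost that depends arbitrarily on its start time. A time lag bounds the difference of two start times, so precedence constraints and time windows are special cases. The problem arises, in particular, when the resource constraints of a project are dualized.

Möhring, Schulz, Stork, and Uetz (2003, Theorem 1) showed that optimal schedules correspond to minimum cuts in a digraph with $O(nT)$ nodes and $O(mT)$ arcs. They obtained a running time of $O(nmT^2\log(n^2T/m))$. For polynomially bounded integer costs, later maximum flow algorithms reduce this to $mT$, up to logarithmic factors. No method that writes down the digraph can be substantially faster. The digraph can have $\Theta(n^2T)$ arcs, already for bipartite precedence orders.

We give an algorithm that beats $n^2T$ by a polynomial factor when $n$ and $T$ are polynomially related. It is randomized and assumes polynomially bounded integer costs, but it needs no assumption on the lags or on the shape of the cost functions. It passes through a short sequence of fractional solutions. From one solution to the next, most nodes keep their position relative to a nearby node. Whole sets of arcs can therefore be replaced by single constraints, which we call guards. The arcs behind a guard are generated only if the optimization presses hard against it, and we show that this is rare.

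The argument has four parts, and each opens with the earlier work on which it draws. Section 2 formulates the problem and states the main result. Section 3 introduces the central path, and Section 4 constructs the guards. Section 5 shows how to follow the path with their help.

## 2 Project Scheduling as a Closure Problem

The connection to minimum weight closures goes back to Chang and Edmonds (1985), for unit processing times. Möhring et al. (2003) treat arbitrary time lags. Applied to their digraph, Orlin's algorithm (2013) takes $O(nmT^2)$ time. For polynomially bounded integer costs, the algorithm of Chen et al. (2022) takes $(mT)^{1+o(1)}$ time, and the recent one of Wice (2026) takes $mT\log^{O(1)}(nT)$ expected time. We know of no better bound for the general problem.

Let $J$ be a set of $n$ jobs. A schedule is a vector $S\in\{0,\dots,T\}^J$. It is feasible if $S_j\ge S_i+d_{ij}$ for every time lag $(i,j)$, where the $d_{ij}$ are integers. Starting job $j$ at time $t$ costs $w_{jt}$. We put $N:=nT$ and assume that the $w_{jt}$ are integers of absolute value at most $W\le N^{O(1)}$. We also assume that a feasible schedule exists. A lag of length $-T$ is vacuous, so we may suppose that $d_{ij}\in[-T,T]$ is given for all $(i,j)\in J\times J$.

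Running times count operations on real numbers, including roots and logarithms, at unit cost. The symbol $\tilde O$ hides powers of $\log N$, and $N$ is assumed to be large. "With high probability" means with probability $1-N^{-C}$ for any prescribed constant $C$.

### 2.1 Linear programming formulation

Let $V:=\{v_{jt}\mid j\in J,\ 0\le t\le T+1\}$, and let $b$ be an additional node. We write $v_{jt}:=v_{j0}$ for $t<0$ and $v_{jt}:=b$ for $t>T+1$. Every $v_{jt}\in V$ is the head of $n$ *temporal arcs* $(v_{i,t-d_{ij}},v_{jt})$, one from each job $i$.

A set $X\subseteq V$ is *closed* if no temporal arc leaves it and if it meets every sequence $v_{j0},\dots,v_{j,T+1}$ in a prefix. A schedule $S$ is feasible if and only if $\{v_{jt}\mid t\le S_j\}$ is closed. For the "if" direction, consider the arc from job $i$ into $v_{jt}$ with $t=\min\{S_i+d_{ij},T+1\}$ whenever this $t$ is non-negative.

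Put $U:=2nW+1$ and define node weights
$$c(v_{j0}):=w_{j0}-U,\qquad c(v_{jt}):=w_{jt}-w_{j,t-1}\ \ (1\le t\le T),\qquad c(v_{j,T+1}):=U-w_{jT}.$$
A prefix ending at $t\le T$ has weight $w_{jt}-U$, while the empty and the full prefix have weight $0$. By the choice of $U$, the closed sets of minimum weight $c^*$ are exactly those of optimal schedules.

We now assign potentials $y\in\mathbb R^V$ to the nodes, with $y_b:=0$, and write $y_{jt}$ for the potential of $v_{jt}$. Let $\eta:=1/(2|V|(2\|c\|_1+1))$. The polytope $P$ is given by
$$1\ge y_{j0}\ge y_{j1}\ge\dots\ge y_{j,T+1}\ge0,\qquad j\in J,\tag{1}$$
$$s_e(y):=y_v-y_u+\eta\ge0,\qquad e=(u,v)\text{ a temporal arc}.\tag{2}$$
A *slack function* is a difference of two potentials plus a constant. Every constraint of $P$ has this form. At the point $\bar y$ with $\bar y_{jt}:=\eta(T+2-t)/(2T+4)$, all constraints have slack at least $\eta/(2T+4)$.

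**Lemma 1.** *From any $y\in P$ with $c\cdot y\le c^*+1/4$, an optimal schedule can be computed in $\tilde O(N)$ time.*

*Proof.* For $x\in[0,1)$ let $X_x:=\{v\mid y_v>x\}$, so that $c\cdot y=\int_0^1c(X_x)\,dx$. Call $x$ good if it lies in none of the intervals $[y_u-\eta,y_u)$. For good $x$, the set $X_x$ is closed by (1) and (2). If all these sets had weight at least $c^*+1$, we would get
$$c\cdot y\ge c^*+1-|V|\eta(2\|c\|_1+1)=c^*+1/2.$$
Hence one of them is optimal, and it is found by sorting the potentials. $\square$

### 2.2 The main result

**Theorem 1.** *The project scheduling problem with arbitrary time lags and integer start-time dependent costs of absolute value $(nT)^{O(1)}$ can be solved by a randomized algorithm, with high probability, in time*
$$\frac{n^2T}{\min\{n,T\}^{1/1000}}\;(nT)^{o(1)}.$$

By the correspondence of Möhring et al. (2003), a minimum cut of their digraph can be read off the schedule in $O(nT)$ time.

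**Corollary 1.** *For every $\varepsilon>0$ there is an $\varepsilon'>0$ such that instances as in Theorem 1 with $n^\varepsilon\le T\le n^{1/\varepsilon}$ can be solved with high probability in time $O((n^2T)^{1-\varepsilon'})$. For $T=\Theta(n)$ the time is $n^{2.999+o(1)}$.*

The proof of Theorem 1 occupies Sections 3 to 5. It uses the parameters
$$M:=\lfloor\min\{n,T\}^{1/500}\rfloor,\qquad\delta:=M^{-1/2},\qquad B:=n^2T/M,$$
$$L:=M^{24},\qquad h:=M^{25},\qquad K:=\lfloor n/M^{101}\rfloor,\qquad G:=M^{125},\qquad q:=\lceil100\ln N\rceil.$$
The algorithm has $\tilde O(1/\delta)$ phases, each taking time $BN^{o(1)}$. We assume $M\ge\log N$, since otherwise the theorem follows from the known flow algorithms.

## 3 A Stable Central Path

Following a central path in short steps is classical; see Renegar (1988) and Nesterov and Nemirovskii (1994). Our barrier gives every node the same weight, in the spirit of the weighted barriers of Lee and Sidford (2014). It involves only a random sample of the constraints. For constraint sampling see Clarkson (1995), and for a union bound like the one below see Assadi (2024). The calculation in Lemma 3(iii) extends one for the logarithmic barrier that appears, e.g., in Wice (2026).

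### 3.1 The barrier function

For every $v\in V$ we draw $K$ *sampled groups*. Each consists of $h$ temporal arcs into $v$, chosen independently and uniformly. An arc into $v$ is *low* for such a group $g$ at $y$ if its slack is smaller than that of every arc of $g$.

**Lemma 2.** *With high probability, every temporal arc is drawn $O(\log N)$ times, and for all $y$ simultaneously there are at most $4|V|Kn/h$ pairs of a sampled group and an arc that is low for it.*

*Proof.* The first claim follows from $Kh\le n$ and Chernoff's bound.

For the second, fix a linear order of $V\cup\{b\}$. Sort the arcs into each node by their tails, breaking ties by job. Let $X_g$ be the number of arcs that precede all arcs of $g$. Then $\Pr[X_g\ge x]\le e^{-hx/n}$, so $\mathbb E\,e^{hX_g/(2n)}\le2$. By independence,
$$\Pr\Big[\sum_gX_g\ge4|V|Kn/h\Big]\le(2/e^2)^{|V|K}.$$
Since $K\ge M^{399}$, a union bound over all $(|V|+1)!$ orders applies. For a given $y$, use an order by decreasing potential. $\square$

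The barrier is built from weighted groups of slack functions, of three types.

- Every sampled group has weight $1$.
- Every member of a sampled group also forms a singleton group of weight $1/h$.
- For every job $j$ and every $t_0\in\{0,M,2M,\dots\}$ with $t_0\le T+1$, the nodes $v_{jt}\in V$ with $t_0\le t<t_0+M$ form a *window*. Its *height* is the slack function $\tau(y):=y_{jt_0}-y_{j,t_0+M}$. Every height forms $MK$ singleton groups of weight $1$.

Let $\beta_g$ be the weight of group $g$, and let $\nu:=\sum_g\beta_g=\Theta(NK)$. An occurrence of a slack function in a group is a *slot*. The set $R$ of slots satisfies $\nu\le|R|=O(NKh)$. Define
$$\mu_g(y):=\Big(\sum_{e\in g}s_e(y)^{-q}\Big)^{-1/q},\qquad p_e(y):=\Big(\frac{\mu_g(y)}{s_e(y)}\Big)^q,\qquad\phi(y):=-\sum_g\beta_g\ln\mu_g(y).$$
Thus $\mu_g$ is at most the smallest slack in $g$, and the $p_e$, $e\in g$, form a probability distribution. The partial derivative of $\phi$ with respect to the slack of slot $e\in g$ is $-\beta_gp_e/s_e$.

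For two points $y,y'$ at which all slots have positive slack, put
$$r_e:=\frac{s_e(y')}{s_e(y)},\qquad\rho_g:=\frac{\mu_g(y')}{\mu_g(y)},\qquad A_g:=\sum_{e\in g}p_e(y)r_e,\qquad D_g:=A_g-1-\ln\rho_g.$$
Then
$$D(y',y):=\phi(y')-\phi(y)-\nabla\phi(y)\cdot(y'-y)=\sum_g\beta_gD_g.$$
The power mean inequality gives $\rho_g=(\sum_ep_er_e^{-q})^{-1/q}\le\prod_er_e^{p_e}\le A_g$. With $\chi(r):=r-1-\ln r\ge0$, it follows that
$$D_g\ge\chi(\rho_g)\qquad\text{and}\qquad D_g\ge\sum_{e\in g}p_e(y)\chi(r_e).\tag{3}$$
In particular, $\phi$ is convex.

### 3.2 Central points

For $a\in\mathbb R^V$ let $F_a(y):=a\cdot y+\phi(y)$, and let $F_a^*$ be its minimum over $P$. All vectors $a$ that we use obey a fixed bound $\|a\|_1\le N^{O(1)}$.

Let $\zeta:=N^{-C_1}$ and $\xi':=N^{-C_2}$, where $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. For $y\in P$ write $\hat y:=(1-\xi')y+\xi'\bar y$. At $\hat y$, all constraints have slack at least $\xi:=\xi'\eta/(2T+4)$. Since $F_a(\bar y)-F_a^*\le N^{O(1)}$, convexity gives
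$$F_a(\hat y)\le F_a(y)+\zeta/8.\tag{4}$$

**Definition 1.** *A point $y$ is central for $a$ if all constraints of $P$ have slack at least $\xi$ and $F_a(y)\le F_a^*+\zeta$. Two vectors $a,a'$ are adjacent if one is $1+\delta$ times the other, or if $\|a-a'\|_1\le1$.*

**Lemma 3.** *Let $y$ be central for $a$.*

*(i) Every slot has slack at least $N^{-C_0}$, where $C_0$ does not depend on $C_1$ and $C_2$.*

*(ii) $a\cdot(y-y')\le\nu+2$ for all $y'\in P$.*

*(iii) If $y'$ is central for a vector $a'$ adjacent to $a$, then $D(y',y)\le\delta^2\nu+2=O(\delta^2NK)$.*

*Proof.* We first consider exact minimizers. With $A:=\sum_g\beta_gA_g/\nu$, the optimality condition for $y$ reads
$$a\cdot(y'-y)+\nu(1-A)\ge0\qquad\text{for all }y'\in P.\tag{5}$$
Since $A\ge0$, this proves (ii) with the bound $\nu$. Taking $y'=\bar y$ and using the singleton groups gives $s_e(y)\ge s_e(\bar y)/(h(\nu+\|a\|_1))$ for every slot. This is (i).

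For (iii), define $A'$ like $A$ with the two points exchanged. Then $D(y',y)+D(y,y')=\nu(A+A'-2)$. If $\|a-a'\|_1\le1$, adding the two optimality conditions bounds this by $1$.

Otherwise assume by symmetry that $a'=(1+\delta)a$. The two conditions give
$$(1+\delta)(A-1)+(A'-1)\le0.$$
From $A_g\ge\rho_g$ and $A'_g\ge1/\rho_g$ we get $A'\ge1/A$. Hence $(A-1)(1+\delta-1/A)\le0$, that is, $1/(1+\delta)\le A\le1$. Therefore $A+A'-2\le\delta(1-A)\le\delta^2$.

Now let $y$ be central and let $y^*$ be an exact minimizer. By optimality of $y^*$ and (3), every slot satisfies
$$\zeta\ge D(y,y^*)\ge\chi\big(s_e(y)/s_e(y^*)\big)/h.$$
So its slacks at $y$ and $y^*$ agree up to a factor $1+O(\sqrt{h\zeta})$, which proves (i). On this range of slacks, $\phi$ and $D$ have derivatives of size $N^{O(1)}$. For large $C_1$ they therefore change by at most $1$ when minimizers are replaced by central points. This proves (iii). It also gives $a\cdot(y-y^*)\le\zeta+1$, and hence (ii). $\square$

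## 4 Guarding the Temporal Arcs

This section uses three known devices. Random pivots that expose additive structure are used by Bringmann, Grandoni, Saha, and Vassilevska Williams (2019). The correlated sampling scheme is that of Kleinberg and Tardos (2002). Minimum witnesses are located by rectangular matrix products, as in Czumaj, Kowaluk, and Lingas (2007). We also need the theorem of Coppersmith (1997) that a $Z\times Z^{0.29}$ matrix and a $Z^{0.29}\times Z$ matrix can be multiplied with $Z^{2+o(1)}$ operations.

**Definition 2.** *A guard $\gamma$ has a slack function $s_\gamma$ that is at most $4$ on $P$, a scale $\sigma_\gamma\ge2\xi$, and a price $\pi_\gamma\in[1,n]$. It covers at most $\pi_\gamma$ temporal arcs, which can be listed in $O(\pi_\gamma)$ time. A set of guards is a guard system if every temporal arc $e$ is covered and*
$$s_e(y)\ge\sum_{\gamma\text{ covers }e}s_\gamma(y)\qquad\text{for all }y\text{ satisfying (1)}.\tag{6}$$
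*The violation $z_\gamma(y)$ is $0$ if $s_\gamma(y)\ge\sigma_\gamma$, and $2-s_\gamma(y)/\sigma_\gamma$ otherwise.*

A guard need not be a valid inequality for $P$. What matters is that it is rarely violated at the next central point.

**Lemma 4.** *Assume that the events of Lemmas 2 and 5 hold. Let $y$ be central for $a$, and let $y'$ be a fixed point that is central for a vector adjacent to $a$. From $y$ alone, one can construct a random guard system in expected time $BN^{o(1)}$ such that*
$$\mathbb E\sum_\gamma\big(1+\pi_\gamma z_\gamma(y')\big)=\tilde O(B).$$

The choice $y'=y$ is allowed. The rest of this section proves the lemma, and $r_e$, $\rho_g$, and $D_g$ refer to these two points. By Lemma 3(i), all scales used below are at least $2\xi$ when $C_2$ is large.

### 4.1 Regular and irregular time lags

Once, at the start of the algorithm, we draw $\Theta(M^9\log N)$ uniform *pivots* $(i',j')\in J\times J$. A pair $(i,j)$ is *regular* if some pivot satisfies
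$$|d_{ij}-d_{ij'}-d_{i'j}+d_{i'j'}|\le4M^2,\tag{7}$$
and *irregular* otherwise. Partition the regular pairs by the first such pivot and by the value inside the bars. This takes $\tilde O(B)$ time and gives $\tilde O(M^{11})$ *families*. Within each family, $d_{ij}=f_j-f'_i$ for known vectors $f,f'$.

**Lemma 5.** *With high probability, the following holds for all $f,f'\in\mathbb R^J$: at most $n^2/M^3$ irregular pairs satisfy $|d_{ij}-f_j+f'_i|\le M^2$.*

*Proof.* With high probability, every pair $(i,j)$ that satisfies (7) for at least $n^2/M^9$ pairs $(i',j')$ is regular. Assume this, and let $\Pi$ be the set of irregular pairs in question, with $|\Pi|=xn^2$.

Two applications of the Cauchy–Schwarz inequality give at least $x^4n^4$ quadruples $(i,i',j,j')$ with $\{i,i'\}\times\{j,j'\}\subseteq\Pi$. Each of them satisfies (7). Thus $x^4n^4\le xn^2\cdot n^2/M^9$, and $x\le M^{-3}$. $\square$

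### 4.2 Guards for irregular time lags

Consider an irregular pair $(i,j)$ and a window of $j$ with first node $v_{jt_0}$ and height $\tau$. Let $e$ be the arc from job $i$ into $v_{jt_0}$. The *window guard* has slack function
$$s_e-\tau=y_{j,t_0+M}-y_{i,t_0-d_{ij}}+\eta,$$
scale $\tau(y)$, and price $M$. It covers the arcs from job $i$ into the window, and (6) follows from (1). There are $O(B)$ window guards. Call one *narrow* if $s_e(y')<3\tau(y')$.

**Lemma 6.** *There are $\tilde O(n^2T/M^2)$ narrow window guards.*

*Proof.* By Lemma 3(i), it suffices to consider the windows with $\lambda\le\tau(y')<2\lambda$ for each of $O(\log N)$ values of $\lambda$. Put such a window into the cell $x:=\lfloor y'_{jt_0}/\lambda\rfloor$. Each cell contains at most one window of each job.

For a job $i$ and a cell $x$, let
$$I_{ix}:=\{t\in\{-T,\dots,2T+1\}\mid(x-6)\lambda<y'_{it}-\eta<(x+1)\lambda\}.$$
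This is an interval by (1), and $\sum_x|I_{ix}|=O(T)$. A narrow guard of job $i$ and a window in cell $x$ satisfies $t_0-d_{ij}\in I_{ix}$. We distinguish three cases.

*The cell has at most $n/M^2$ windows.* There are $O(nT)$ pairs $(i,x)$ with $I_{ix}\ne\emptyset$. Each accounts for at most $n/M^2$ such guards.

*The interval has more than $M^2$ elements.* There are $O(nT/M^2)$ such pairs $(i,x)$. Each accounts for at most $n$ guards.

*Neither holds.* There are $O(nT/M)$ windows, so $O(TM)$ cells have more than $n/M^2$ of them. For such a cell, let $f_j$ be the first time index of the window of job $j$, and let $f'_i:=\min I_{ix}$. The remaining narrow guards of the cell satisfy $|d_{ij}-f_j+f'_i|\le M^2$. By Lemma 5, there are at most $n^2/M^3$ of them.

Each case contributes $O(n^2T/M^2)$. $\square$

For a window guard let $r:=\tau(y')/\tau(y)$. Since $s_e(y')\ge0$, its violation at $y'$ is at most $2+r$. The violation is zero if the guard is not narrow and $r\ge1/2$. It is therefore $O(\chi(r))$, plus $O(1)$ for a narrow guard.

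Every height forms $MK$ singleton groups, so Lemma 3(iii) bounds the sum of $\chi(r)$ over all windows by $O(\delta^2N/M)$. Each window has at most $n$ guards. Altogether, the window guards satisfy
$$\sum_\gamma\pi_\gamma z_\gamma(y')=O(n\delta^2N)+\tilde O(n^2T/M)=\tilde O(B).$$

### 4.3 Guards for regular time lags

**Hubs.** Every node $v\in V$ chooses one slot $e_v$ from its $K$ sampled groups, where slot $e$ has probability $p_e(y)/K$. Its group $g_v$ is thus uniform among the $K$ groups. The tail of $e_v$ is the *hub* of $v$.

We correlate these choices so that few jobs supply hubs. Let $k_0=O(\log N)$ be the multiplicity bound of Lemma 2. For every job $i$, node $v$ represents its slots from job $i$ by disjoint subintervals of $[0,k_0)$ of lengths $p_e(y)$. We draw one common sequence of independent uniform pairs $(i,x)\in J\times[0,k_0)$, and every node takes the first of its slots that is hit.

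This gives the required distribution. A draw succeeds for a given node with probability $K/(nk_0)$. Hence the expected number of draws until all nodes have chosen is $\tilde O(M^{101})$, and the expected time is $\tilde O(B)$.

**Pieces.** Split $J$ into $\lceil n/G\rceil$ blocks of at most $G$ jobs. Classify the nodes $v=v_{jt}$ by four data:

- the job $i_0$ from which $e_v$ comes;
- the time index $t-d_{i_0j}$ of the hub;
- the power of two $\lambda$ with $\lambda\le s_{e_v}(y)<2\lambda$;
- the block of $j$.

A class contains at most one node of each job. The expected number of non-empty classes is $\tilde O(M^{101}Tn/G)=\tilde O(N/L)$. Cut the classes into *pieces* of at most $L$ nodes. The expected number of pieces is still $\tilde O(N/L)$.

**Chunks.** For a subset $Z$ of a piece and a job $i$, let $\operatorname{rep}(i,Z)$ be the node $v_{jt}\in Z$ that minimizes $t-d_{ij}$ among those with $(i,j)$ regular. Ties are broken by job. If no such node exists, $\operatorname{rep}(i,Z)$ is undefined and is omitted from sums.

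A piece $Z$ is split as follows. Choose $l$ uniformly from $\{0,\dots,\lceil|Z|/2\rceil-1\}$. Then, $l$ times, draw a uniform job $i$ and delete its representative from the current set, if there is one. The remaining set is a *chunk*. The deleted nodes, of which there are fewer than $|Z|/2$, are split recursively. This takes $O(L^2)$ time per piece and yields $O(\log L)$ chunks.

The purpose of this step is to prevent a few nodes from representing too many jobs.

**Lemma 7.** *For fixed numbers $\omega_v\ge0$, the chunks $C$ of a piece $Z$ satisfy*
$$\mathbb E\sum_C|C|\sum_{i\in J}\omega_{\operatorname{rep}(i,C)}=O(n\log L)\sum_{v\in Z}\omega_v.$$

*Proof.* Imagine performing all $\lceil|Z|/2\rceil$ deletion steps, and let $Z_l$ be the set after $l$ of them. Given $Z_l$, the next step deletes an expected weight of $\frac1n\sum_i\omega_{\operatorname{rep}(i,Z_l)}$. The total deleted weight is at most $\sum_{v\in Z}\omega_v$. Averaging over $l$ shows that the first chunk contributes at most $2n\sum_{v\in Z}\omega_v$ in expectation. The same bound holds on each of the $O(\log L)$ levels of the recursion. $\square$

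**Guards.** Consider a chunk $C$ with hub $u$ and power of two $\lambda$. It receives two kinds of guards, all of scale $\lambda/4$.

- The *node guard* of $v\in C$ has slack function $s_{e_v}-\lambda/2$ and price $n$. It covers the arcs into $v$ that belong to regular pairs.
- If $v=\operatorname{rep}(i,C)$ exists, let $(u',v)$ be the arc from job $i$. The *job guard* of $(i,C)$ has slack function $y_u-y_{u'}+\lambda/2$ and price $|C|$. It covers the arcs from job $i$ into $C$ that belong to regular pairs.

Every arc of a regular pair is covered by one guard of each kind. Under (1), its tail has potential at most $y_{u'}$. Adding the two slack functions therefore proves (6). The expected number of these guards is $\tilde O(N+nN/L)=\tilde O(B)$.

**Violations.** Put $\omega_v:=\chi(r_{e_v})+\chi(\rho_{g_v})$, and add $1$ if $p_{e_v}(y)<N^{-2}$. This last event has probability at most $h/N^2$. By (3) and Lemma 3(iii),
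$$\mathbb E\sum_v\omega_v\le\frac2K\,D(y',y)+1=O(\delta^2N).\tag{8}$$

The node guard of $v$ has violation at most $4$ at $y'$, and violation zero if $r_{e_v}\ge3/4$. So its violation is $O(\omega_v)$.

Now consider a job guard with representative $v$ and arc $e=(u',v)$. Write $s:=s_{e_v}(y)<2\lambda$, $r:=r_{e_v}$, and $\rho:=\rho_{g_v}$. The slack of the guard at $y'$ equals
$$\lambda/2-rs+s_e(y').\tag{9}$$
Since $s_e(y')\ge0$, its violation is at most $8r=O(1+\chi(r))$.

Suppose that $e$ is not low for $g_v$ at $y'$, that $p_{e_v}(y)\ge N^{-2}$, that $r\le1.04$, and that $\rho\ge0.96$. Then
$$s_e(y')\ge\mu_{g_v}(y')=\rho\,p_{e_v}(y)^{1/q}\,s\ge0.96\cdot0.98\,s.$$
Thus (9) is at least $\lambda/2-s/10\ge\lambda/4$, and the violation is zero. If one of the last three conditions fails, then $\omega_v=\Omega(1)$. Hence the violation is always $O(\omega_v)$, plus $O(1)$ if $e$ is low for $g_v$.

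Different job guards have different arcs $e$. By Lemma 2, the expected number of arcs that are low for the chosen group of their head is $O(Nn/h)$. Apply Lemma 7 conditionally on the hubs, and then (8). The node and job guards satisfy
$$\mathbb E\sum_\gamma\pi_\gamma z_\gamma(y')=\tilde O(n\delta^2N)+O(LNn/h)=\tilde O(B).$$

### 4.4 Computing the job guards

It remains to find, for every job $i$ and chunk $C$, the minimum of $t-d_{ij}$ over the $v_{jt}\in C$ with $(i,j)$ regular. We treat one family at a time. Within a family, $t-d_{ij}=(t-f_j)+f'_i$, so the relevant order of $C$ does not depend on $i$.

Sort every chunk by $t-f_j$, and cut it into at most $M^{12}$ consecutive parts of at most $M^{12}$ nodes. The expected total number of parts is $\tilde O(N/M^{12})$.

For a block of jobs with $x$ parts, multiply the $n\times G$ incidence matrix of the family by the $G\times x$ incidence matrix of the parts. Since $G^4\le\min\{n,T\}$, we can cut this product into products of format $G^4\times G\times G^4$. Coppersmith's theorem then gives time $n(x+G^4)N^{o(1)}$.

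For each $(i,C)$, the product identifies the first part that contains a job $j$ with $(i,j)$ in the family. Scanning that part gives the minimum for this family. The expected time per family is
$$\big(nN/M^{12}+n^2T/G\big)N^{o(1)}.$$
Summing over the $\tilde O(M^{11})$ families gives $BN^{o(1)}$. Lemma 4 is proved. $\square$

## 5 From Guards to Optimal Schedules

Van den Brand et al. (2024) minimize a barrier function over node potentials by repeatedly shifting the potentials on one side of a cut. Li (2026) and Li and Wice (2026) use the same data structure for maximum flows. We follow this scheme and add a rule that exchanges a guard for the arcs it covers.

We use the deterministic min-ratio cut data structure of van den Brand et al. (2024), in the following rescaled form.

**Proposition 1.** *Consider a connected multigraph of size $N^{O(1)}$ with edge lengths $\tilde\ell_e\in[N^{-O(1)},N^{O(1)}]$, a node vector $\tilde g$ whose entries sum to zero, potentials $y$, and a parameter $\varepsilon_0>0$. Write $\|\Delta\|_{\tilde\ell}:=\sum_{e=uv}\tilde\ell_e|\Delta_u-\Delta_v|$. For some $\alpha=N^{o(1)}$, one can insert and delete edges, move an amount between two entries of $\tilde g$, and query potentials, each in amortized time $\alpha$. The data structure maintains a node set $X$, implicitly, together with the number $\tilde g\cdot\mathbf 1_X\le0$ and a number $\bar u\ge\|\mathbf 1_X\|_{\tilde\ell}$ such that*
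$$\frac{\tilde g\cdot\mathbf 1_X}{\bar u}\le\frac1\alpha\min_{\|\Delta\|_{\tilde\ell}>0}\frac{\tilde g\cdot\Delta}{\|\Delta\|_{\tilde\ell}}.$$
*A toggle adds $(\varepsilon_0/\bar u)\mathbf 1_X$ to $y$. It reports a set of edges that includes every $e$ whose potential difference has changed by at least $\varepsilon_0/\tilde\ell_e$ since it was inserted or last reported. A toggle takes amortized time $\alpha$, including its reports.*

### 5.1 Moving to the next central point

Let $y^0$ be central for $a$, let $a'$ be adjacent to $a$, and write $F:=F_{a'}$ and $F^*:=F^*_{a'}$. Fix an exact minimizer $y^*$ of $F$ and put $y^\circ:=\widehat{y^*}$. By (4), $y^\circ$ is central for $a'$, and $F(y^\circ)\le F^*+\zeta/8$. The algorithm does not know $y^\circ$.

**Lemma 8.** *Suppose we are given a guard system and a number $Q$ with $|R|\le Q\le N^{O(1)}$ such that*
$$\sum_\gamma\big(1+\pi_\gamma z_\gamma(y^0)+\pi_\gamma z_\gamma(y^\circ)\big)\le Q.\tag{10}$$
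*Then a central point for $a'$ can be computed in time $(Q+h^3|R|)N^{o(1)}$. Even if (10) fails, any point returned satisfies all constraints of $P$ with slack at least $\xi$.*

*Proof.* Put
$$\Lambda:=\log^4N,\qquad H:=Q\log^6N,\qquad k:=\lceil\log_2(2\Lambda n)\rceil.$$
We work in $O(\log N)$ stages. A parameter $\Gamma$ starts at $|R|$ and is halved after each stage, and the first stage with $\Gamma\le\zeta$ is the last. Within a stage,
$$\kappa:=\Gamma/H,\qquad\theta:=\sqrt{\Gamma/(16|R|)}\le1/4.$$

*The potential function.* A *term* is a slack function $s$ together with a scale $\sigma$. We decrease
$$\Psi(y):=F(y)+\kappa\sum_{\text{terms}}\Big(\ln\frac4{s(y)}+\Big(\frac\sigma{s(y)}\Big)^k\Big).$$
All summands are non-negative. Initially, the constraints (1) and the slots are terms of scale $\xi$, and the guards are terms with their own scales.

To *release* a guard means to delete its term and to create a term of scale $\xi$ for each of its arcs that does not yet have one. At the outset we release all guards with $z_\gamma(y^0)>0$. A positive violation exceeds $1$, so (10) leaves $O(Q)$ terms. Each has $s(y^0)\ge\sigma\ge\xi$ and therefore contributes $O(\kappa\log N)$.

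*The procedure.* Every term and every slot is an edge of a multigraph on $V\cup\{b\}$; loops are ignored. We extend $a'$ to $b$ so that its entries sum to zero, and we read potentials relative to $b$. Then $\nabla\Psi=a'-\sum_ex_e\nabla s_e$, where $x_e$ and the length $\ell_e$ are given by
$$x_e=\ell_e=\frac\kappa{s_e}\Big(1+k\Big(\frac{\sigma_e}{s_e}\Big)^k\Big)\quad\text{for a term},\qquad x_e=\frac{\beta_gp_e}{s_e},\quad\ell_e=\frac\theta{2hs_e}\quad\text{for a slot}.$$

A tilde denotes the value at the last *refresh* of an edge. The slots of a group are always refreshed together. The data structure holds $\tilde\ell$ and $\tilde g:=a'-\sum_e\tilde x_e\nabla s_e$. For a large constant $C$, define the tolerances
$$\varepsilon_e:=\frac\kappa{C\alpha\log N}\quad\text{for a term},\qquad\varepsilon_e:=\frac{\theta^2}{C\alpha h^2\log N}\quad\text{for a slot},$$
and let $\varepsilon_0$ be the smaller of the two.

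Each stage refreshes all edges and builds the data structure anew. It then toggles as long as $\tilde g\cdot\mathbf 1_X/\bar u<-1/(10\alpha)$. A reported edge is refreshed if $\tilde\ell_e|s_e-\tilde s_e|\ge\varepsilon_e$. A guard is released if a refresh finds $(\sigma_\gamma/s_\gamma)^k\ge\Lambda\pi_\gamma$. After the last stage we return $\hat y$.

*Accuracy and feasibility.* A toggle has $\tilde\ell$-norm at most $\varepsilon_0$. Hence $\tilde\ell_e|s_e-\tilde s_e|\le3\varepsilon_e$ at all times, including along the segment traversed by a toggle.

The relative error of a stored slack is thus $O(1/(C\alpha\log N))$ for a term and $O(\theta/(C\alpha h\log N))$ for a slot. The relative error of $\tilde x_e$ is larger by a factor $O(k)$ or $O(q)$, respectively. Moreover, $x_e\le1/s_e$ for a slot. For large $C$ we obtain
$$|x_e-\tilde x_e|\le\tilde\ell_e/(100\alpha)\qquad\text{and}\qquad\tilde\ell_e\le2\ell_e.\tag{11}$$
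Consequently, every toggle decreases $\Psi$ by at least $\varepsilon_0/(20\alpha)$.

The same error bounds show that all terms keep positive slack, and that every unreleased guard satisfies
$$(\sigma_\gamma/s_\gamma)^k\le2\Lambda\pi_\gamma,\qquad\text{and hence}\qquad s_\gamma\ge\sigma_\gamma/2\ge\xi.\tag{12}$$
By (6), every temporal arc without a term has slack at least $\xi$. Therefore $y\in P$ and $\Psi\ge F^*$ throughout. This does not use (10), and it proves the last claim of the lemma.

It also follows that a new term contributes $O(\kappa\log N)$. So releasing $\gamma$ decreases $\Psi$ by at least $\kappa\Lambda\pi_\gamma/2$. In particular, $\Psi$ never increases. Thus every term has $(\sigma/s)^k\le N^{O(1)}$. Since every slot is also a term, all lengths remain in the range required by Proposition 1.

*Progress.* We claim that stage number $j$ begins with
$$\Psi-F^*\le(j+1)\Gamma.\tag{13}$$
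For $j=1$, apply Lemma 3(ii) to $y^0$ or to $y^\circ$. This gives
$$F(y^0)-F(y^\circ)\le\zeta+(a'-a)\cdot(y^0-y^\circ)\le\zeta+\max\{1,\delta(\nu+2)\}.$$
Thus $F(y^0)-F^*\le\nu\le\Gamma$, and the terms add $O(\kappa Q\log N)\le\Gamma$.

Suppose that (13) holds up to stage $j$. The guards released in each of these stages have total price at most $2(j+1)H/\Lambda$. Hence there are at most $O(H/\log^2N)$ terms.

Let $y$ be the point at which stage $j$ ends. Put $\Delta:=y^\circ-y$ and $s_e^\circ:=s_e(y^\circ)$. The stopping rule, Proposition 1, and (11) give
$$\nabla\Psi(y)\cdot\Delta\ge-\tfrac{11}{100}\|\Delta\|_{\tilde\ell}\ge-\|\Delta\|_\ell.\tag{14}$$

We now bound the left-hand side from above. For $0<\theta\le1/2$ and $r>0$, one has $\chi(r)\ge\theta|r-1|-\theta^2$. Using the singleton groups, we obtain
$$D(y^\circ,y)\ge\frac1{2h}\sum_{e\in R}\chi(s_e^\circ/s_e)\ge\sum_{e\in R}\ell_e|s_e^\circ-s_e|-\Gamma/16.$$
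Recall that $\nabla F(y)\cdot\Delta=F(y^\circ)-F(y)-D(y^\circ,y)$. A term contributes
$$x_e(s_e-s_e^\circ)=-\ell_e|s_e^\circ-s_e|+2x_e(s_e-s_e^\circ)^+$$
to $\nabla\Psi(y)\cdot\Delta$. Substituting into (14) yields
$$F(y)-F(y^\circ)\le\Gamma/16+2\sum_{\text{terms}}x_e(s_e-s_e^\circ)^+.\tag{15}$$

Consider a term with $s_e>s_e^\circ$. If $s_e^\circ\ge\sigma_e$, its summand is at most $x_es_e\le\kappa(1+k)$. Otherwise it is a guard $\gamma$ that is violated at $y^\circ$, because $y^\circ$ is central. In that case (12) gives
$$x_es_e\le3\kappa k\Lambda\pi_\gamma\qquad\text{and}\qquad1-s_e^\circ/s_e\le2z_\gamma(y^\circ).$$
By (10), the sum in (15) is at most
$$\kappa(1+k)\cdot O(H/\log^2N)+6\kappa k\Lambda Q=O(\Gamma/\log N)\le\Gamma/32.$$
Since $\Gamma>\zeta/2$, we conclude that
$$F(y)-F^*\le\Gamma/8+\zeta/8\le\Gamma/2.$$

The terms contribute at most $(j+1)\Gamma$ to $\Psi$, and this contribution is halved together with $\Gamma$. So (13) holds for stage $j+1$. After the last stage, $F(y)-F^*\le\zeta/4$, and $\hat y$ is central by (4).

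*Running time.* By (13), a stage has
$$\tilde O(\alpha\Gamma/\varepsilon_0)=(Q+h^2|R|)N^{o(1)}$$
toggles, and their $\tilde\ell$-norms sum to $\tilde O(\alpha\Gamma)$. A group is refreshed only after one of its slots has moved by its tolerance. Hence there are at most $h^2|R|N^{o(1)}$ group refreshes, each requiring $O(h)$ operations. Every other report requires $O(1)$ operations, and all releases together require $O(H)$. $\square$

### 5.2 The complete algorithm

We first draw the sampled groups and the pivots, and assume that the events of Lemmas 2 and 5 hold.

The point $\bar y$ is central for $a=-\nabla\phi(\bar y)$. Starting from this vector, we repeatedly divide $a$ by $1+\delta$ until $\|a\|_1\le1/2$. We then switch to $a=c/(2\|c\|_1)$. Finally, we repeatedly multiply by $1+\delta$ until $a=xc$ with $x\ge4(\nu+2)$. This sequence has $O(\delta^{-1}\log N)$ vectors, and consecutive ones are adjacent.

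For each transition, we construct a guard system at the current central point $y^0$ and run the procedure of Lemma 8. The point $y^\circ$ does not depend on the random choices of this construction, so Lemma 4 applies to both $y'=y^0$ and $y'=y^\circ$. By Markov's inequality, there is a $Q=\tilde O(B)$ such that, with probability at least $1/2$, the construction takes time $BN^{o(1)}$ and (10) holds. Since
$$h^3|R|=O(NKh^4)=O(B),$$
we then obtain the next central point in time $BN^{o(1)}$.

We make $O(\log N)$ independent attempts per transition and abort each at this time limit. Among the points returned, we keep one with the smallest value of $F$. All of them have slack at least $\xi$, so the chosen point is central as soon as one attempt succeeds. With high probability, this happens in every transition.

The incidence vector of an optimal closed set lies in $P$. By Lemma 3(ii), the final point therefore satisfies $c\cdot y\le c^*+1/4$, and Lemma 1 turns it into an optimal schedule. The total time is
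$$\delta^{-1}BN^{o(1)}=\frac{n^2T}{\sqrt M}\,N^{o(1)},$$
which proves Theorem 1. $\square$

### 5.3 Additional remarks

Theorem 1 improves on the known bound $\tilde O(mT)$ only for dense time lags. For polynomially related $n$ and $T$, the condition $m\ge n^2/\min\{n,T\}^{1/2000}$ suffices. At the other extreme, for $m=O(n)$, the known bound is already nearly linear in the size of the cost table.

The algorithm can fail with small probability, and it is not strongly polynomial. For real costs of absolute value at most $W$, rounding gives a schedule within $WN^{-C}$ of the optimum in the same time, for any constant $C$.

## 6 Conclusions

For polynomially bounded integer costs, dense time lags, and polynomially related $n$ and $T$, an optimal schedule can be found with high probability in polynomially less time than it takes, in the worst case, to build the minimum cut digraph. Two facts make this possible. Consecutive central points are close enough that guards computed at one are rarely violated at the next. Moreover, the number of arcs that must be generated is controlled by the number of guards and by these violations.

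We have not optimized the exponent $1/1000$, and we make no claim about practical performance. It remains open whether a polynomial saving is possible without fast matrix multiplication, and how close one can come to the input size $nT+m$.
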